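# Near-Optimal Robust Controls for Network Revenue Management with Few Resources

Claude

*Autonomous unpublished manuscript*

Robust revenue management asks how to sell fixed capacity when total demand is only known to lie in a polytope and requests may arrive in any order. The usual network formulations optimize over open-loop booking limits, which can be far from the best policy.

We give an approximation scheme for the optimum over all non-anticipating policies, assuming that requests are divisible and are observed even when rejected. For a fixed number of resources and a fixed $\varepsilon$, it runs in polynomial time, for any number of products and any polytope. It yields an adaptive bid-price control that earns a fraction $1-\varepsilon$ of the maximin revenue, or one whose maximum regret exceeds the minimax regret by at most $\varepsilon$ times the largest hindsight revenue.

The running time is exponential in a power of $1/\varepsilon$ with one resource, and doubly exponential with two or more. Under the Exponential Time Hypothesis, both forms of growth are necessary for approximating the optimal value. With interval uncertainty, unit consumptions and a fixed number of resources, the dependence on $1/\varepsilon$ is polynomial.

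## 1. Introduction

An airline that cannot forecast demand can often still bound it. It may know a range for each fare class, a total for each market, or that one class grows only at the expense of another. Perakis and Roels (2010) proposed to describe such knowledge by a polytope and to select revenue management (RM) controls by the maximin or the minimax regret criterion. They optimized over open-loop booking limits. This leaves a basic question: what is the best guarantee that *any* policy can offer, and can such a policy be computed?

Dynamic programming does not settle the question, even on one leg. In a general polytope, every request carries information about the requests to come. The state must therefore include the demand observed for each product. Products with the same fare and itinerary cannot be merged, because they may carry different information.

We show that this high-dimensional problem has an approximation scheme when the number $K$ of resources is fixed. Requests are assumed divisible, and rejected requests are observed. The error is a fraction $\varepsilon$ of the optimal value for the maximin criterion, and a fraction $\varepsilon$ of the largest hindsight revenue for the regret. The running time is a polynomial in the input size times the factor in Table 1.

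**Table 1:** Dependence of the running time on the accuracy. The last column concerns the computation of the optimal value and assumes the Exponential Time Hypothesis (ETH).

| Setting | Factor achieved | Factor ruled out |
|---|---|---|
| Intervals, 0–1 consumptions, $K$ fixed | $\mathrm{poly}(1/\varepsilon)$ | |
| Any polytope, $K=1$ | $2^{\mathrm{poly}(1/\varepsilon)}$ | $2^{(1/\varepsilon)^\gamma}$ for some $\gamma>0$ |
| Any polytope, $K\ge2$ | $2^{2^{\mathrm{poly}(K/\varepsilon)}}$ | $2^{2^{(1/\varepsilon)^\gamma}}$ for every $\gamma<1/5$ |

Perakis and Roels inferred from their simulations that single-leg RM is essentially a stochastic problem, whereas network RM is a combinatorial one. Our results give this distinction a precise form. The adversary can be viewed as choosing a martingale of bid prices and then releasing demand along it. Once the martingale is fixed, the best releases solve a linear optimization problem (LP). On one leg, a simple random walk is a nearly worst martingale for every polytope. On two legs, the adversary also chooses how the prices move together, and these choices cost a second exponential.

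**Literature Review.** Ball and Queyranne (2009) introduced competitive analysis to single-leg RM. Lan et al. (2008) proved that nested booking limits are optimal among all policies on one leg under interval uncertainty. Perakis and Roels (2010) treated networks and polytopes, for open-loop controls. Our references to their sections and remarks follow the working-paper version.

Golrezaei et al. (2023) studied one resource with a convex uncertainty set that may be wrong. They obtained optimal adaptive protection levels for two fare classes and discussed an extension to more classes. Balseiro et al. (2023) treated many classes with a point forecast. Wang et al. (2026) considered several resources, with admissible requests that depend on the period and the remaining capacity, so that past demand need not be remembered. We know of no earlier approximation scheme for the optimal robust policy under general polyhedral uncertainty.

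Several of our tools are borrowed. Martingale bid prices appear in stochastic network RM in Akan and Ata (2009). Kesselheim et al. (2026) combined minimax arguments with martingale inequalities to bound competitive ratios. Deriving a policy from a dual potential follows Rakhlin et al. (2012), and we smooth the potential as in Nesterov (2005). Our lower bounds encode games against nature (Papadimitriou 1985), and the single-leg bound uses the sum-check protocol of Lund et al. (1992).

**Outline.** Section 2 states the problem and §3 derives its dual. The approximation scheme is developed in §4 and specialized to interval and budget uncertainty in §5. Section 6 proves the lower bounds, and §7 concludes.

**Notations.** Vectors and matrices are in bold, and a prime denotes transposition. The matrix $\mathbf A$ has entries $a_{kj}$ and columns $\mathbf A_j$. The vector of ones is $\mathbf 1$ and the $j$th unit vector is $\mathbf 1_j$. Inequalities, minima and positive parts of vectors are componentwise.

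## 2. Problem Statement

There are $K$ resources with capacities $\mathbf c>\mathbf 0$, and $N$ products with fares $\mathbf r>\mathbf 0$. A unit of product $j$ consumes $\mathbf A_j\ge\mathbf 0$. Total demand lies in a nonempty polytope $\mathcal P\subset\mathbb R^N_+$, described by linear inequalities that may involve auxiliary variables. All data are rational. Let $\mathcal P^\downarrow$ be the set of nonnegative vectors that lie below some point of $\mathcal P$.

A request $(j,\Delta)$ asks for $\Delta>0$ units of product $j$. The seller observes it and irrevocably sells an amount in $[0,\Delta]$, subject to capacity. A *scenario* is any finite sequence of requests whose total $\mathbf d$ belongs to $\mathcal P$. The seller knows neither its order nor its length. The hindsight revenue and its largest value are

$$V(\mathbf d)=\max\{\mathbf r'\mathbf z:\ \mathbf A\mathbf z\le\mathbf c,\ \mathbf 0\le\mathbf z\le\mathbf d\},\qquad \bar V=\max_{\mathbf d\in\mathcal P}V(\mathbf d).$$

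**Decision-Making Criteria.** Given a benchmark $B$, the *loss* of a policy with total sales $\mathbf x$ is $B(\mathbf d)-\mathbf r'\mathbf x$. A randomized policy is evaluated by its expected loss on each fixed scenario. Let $W^*$ be the infimum, over all non-anticipating policies, of the worst-case loss. We use two benchmarks:

- With $B=V$, $W^*$ is the **minimax regret** $\rho^*$.
- With $B=0$, $-W^*$ is the **maximin revenue** $\varphi^*$.

Until §4.3 we use only that $B$ is concave and can be represented in an LP. In particular, $B$ may be the hindsight revenue of a different network.

**Booking Limits.** Open-loop limits cannot approximate $\rho^*$. Take one seat, $\mathbf r=(2,1)$ and $\mathcal P=\{(t,2-t):0\le t\le1\}$. Rejecting the first unit of product 2 and accepting everything else gives zero regret. Suppose instead that a booking limit control receives that unit first and sells an amount $y$. It then never sells product 2 again. Its regret is $1-y$ when $t=0$ and at least $y$ when $t=1$, so its maximum regret is at least $1/2=\bar V/4$.

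## 3. Dual Formulation

Fix $R>0$ such that $r_j\le Ra_{kj}$ whenever $a_{kj}>0$, and let $Q=[0,R]^K$. Product $j$ is *free* at a price $\mathbf p\in Q$ if $\mathbf A_j'\mathbf p\ge r_j$.

A *price tree* is a finite rooted tree with transition probabilities and a price $\mathbf p_\nu\in Q$ at each node $\nu$. The price at an internal node must equal the expected price at its children. A *plan from* $\mathbf d\in\mathcal P^\downarrow$ assigns a *release* $\boldsymbol\Delta_\nu\ge\mathbf 0$ to each node, so that $\mathbf D=\mathbf d+\sum_\nu\boldsymbol\Delta_\nu\in\mathcal P$ along every path from the root to a leaf. Its *payoff* is

$$E\Big[B(\mathbf D)-\sum_\nu\boldsymbol\Delta_\nu'(\mathbf r-\mathbf A'\mathbf p_\nu)^+\Big],\tag{1}$$

where the sum runs over a random path. We call the subtracted terms *costs*. For a given tree, maximizing (1) is an LP whose size is polynomial in the input and the tree.

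Let $U(\mathbf d,\mathbf p)$ be the supremum of (1) over trees with root price $\mathbf p$ and plans from $\mathbf d$. This function is bounded. It is concave in $\mathbf p$, because two trees can be joined under a new root. It is nondecreasing in $\mathbf p$, because applying $p_k\mapsto p_k+a(R-p_k)$ at every node, with $0\le a\le1$, raises no cost. Adding a release at the root shows that

$$U(\mathbf d,\mathbf p)\ge U(\mathbf d+\Delta\mathbf 1_j,\mathbf p)-\Delta(r_j-\mathbf A_j'\mathbf p)^+.\tag{2}$$

Finally, $U(\mathbf d,\mathbf 0)\ge B(\mathbf d)$ for $\mathbf d\in\mathcal P$.

The next lemma turns $U$ into a potential. Here $\mathbf d$ is the demand observed so far and $\mathbf s$ is the remaining capacity.

**Lemma 1.** *Let $\psi$ be continuous, convex and nonincreasing on $Q$, and let*

$$\Psi(\mathbf d,\mathbf s)=\sup_{\mathbf p\in Q}\{U(\mathbf d,\mathbf p)-\mathbf s'\mathbf p-\psi(\mathbf p)\}.$$

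*Suppose that $\mathbf s\ge\mathbf 0$ and $\bar{\mathbf d}=\mathbf d+\Delta\mathbf 1_j\in\mathcal P^\downarrow$. Let $X=\{x\in[0,\Delta]:x\mathbf A_j\le\mathbf s\}$ and $g(x)=\Psi(\bar{\mathbf d},\mathbf s-x\mathbf A_j)-r_jx$. Then $\min_{x\in X}g(x)\le\Psi(\mathbf d,\mathbf s)$.*

**Proof.** Write $X=[0,\bar x]$. The expression defining $g$ is affine in $x$ and concave in $\mathbf p$, and $X$ is compact. By the minimax theorem (Fan 1953),

$$\min_Xg=\sup_{\mathbf p\in Q}\{U(\bar{\mathbf d},\mathbf p)-\mathbf s'\mathbf p-\psi(\mathbf p)-\bar x(r_j-\mathbf A_j'\mathbf p)^+\}.$$

If $\bar x=\Delta$, the claim follows from (2). Otherwise $\bar x=s_k/a_{kj}$ for some $k$ with $a_{kj}>0$. Given $\mathbf p$, raise $p_k$ by $(r_j-\mathbf A_j'\mathbf p)^+/a_{kj}$ to obtain $\tilde{\mathbf p}$. By the choice of $R$, $\tilde{\mathbf p}\in Q$. By monotonicity, the expression in braces is at most $U(\bar{\mathbf d},\tilde{\mathbf p})-\mathbf s'\tilde{\mathbf p}-\psi(\tilde{\mathbf p})$. Product $j$ is free at $\tilde{\mathbf p}$, so (2) bounds this by $\Psi(\mathbf d,\mathbf s)$. □

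**Proposition 1.** $W^*=\sup_{\mathbf p\in Q}\{U(\mathbf 0,\mathbf p)-\mathbf c'\mathbf p\}$, *and a deterministic policy attains $W^*$.*

**Proof.** Take $\psi=0$ and always sell a minimizer of $g$. The potential minus the revenue collected never increases, and the final potential is at least $B(\mathbf d)$. The loss is thus at most $\Psi(\mathbf 0,\mathbf c)$.

Conversely, take a tree with root price $\mathbf p$ and a plan from $\mathbf 0$. Present the releases along a random path to any policy. Its sales $\mathbf x_\nu$ at node $\nu$ satisfy

$$\mathbf r'\mathbf x_\nu\le\boldsymbol\Delta_\nu'(\mathbf r-\mathbf A'\mathbf p_\nu)^++\mathbf p_\nu'\mathbf A\mathbf x_\nu.$$

The sales do not anticipate the path, so $E\sum_\nu\mathbf p_\nu'\mathbf A\mathbf x_\nu=E[\mathbf p_{\rm leaf}'\mathbf A\mathbf x]\le\mathbf p'\mathbf c$. The expected loss is therefore at least the payoff minus $\mathbf c'\mathbf p$. □

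**Continuous Time.** It is convenient to *unfold* a tree. First give each leaf children at corners of $Q$, with the correct mean. Then break every transition into two-way splits. Replace each split by a Brownian motion on the segment between its two outcomes, stopped at the endpoints.

The result is a continuous martingale $(\mathbf p_t)$ in $Q$ that ends at a corner, at an almost surely finite time $\zeta$. Releases take place at a bounded number of stopping times, and the payoff is unchanged.

**Lemma 2.** *In an unfolded tree, releases can be postponed without changing the payoff, so that each product $j$ is released only when $\mathbf A_j'\mathbf p_t=r_j$ or at time $\zeta$.*

**Proof.** Postpone each release of $j$ to the first such time. In the meantime $r_j-\mathbf A_j'\mathbf p_t$ keeps its sign, so its positive part is a bounded martingale. Optional stopping gives the result. □

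## 4. Approximation Scheme

In §§4.1–4.2 we assume that

$$\mathbf c=\mathbf 1,\qquad r_j\le a_{kj}\ \text{ whenever }a_{kj}>0,\tag{3}$$

and we take $R=2$. Section 4.3 removes this assumption. Under (3), a product is free as soon as one of its resources has a price of at least 1. Hence

$$\hat{\mathbf p}\ge\min\{\mathbf p,\mathbf 1\}\quad\Longrightarrow\quad(\mathbf r-\mathbf A'\hat{\mathbf p})^+\le(\mathbf r-\mathbf A'\mathbf p)^+.\tag{4}$$

### 4.1 Small Price Trees

Let $h=1/m$ for an integer $m\ge4$. An *$h$-net at* $\mathbf d$ is a finite list of pairs $(\mathbf p_\tau,L_\tau)\in Q\times\mathbb R$ with two properties:

- $L_\tau\le U(\mathbf d,\mathbf p_\tau)$ for every $\tau$.
- For every $\mathbf p\in Q$, some $\tau$ has $L_\tau\ge U(\mathbf d,\mathbf p)$ and $\|\mathbf p_\tau-\mathbf p\|_\infty\le10h$.

The next proposition shows that one list of trees serves all products and all polytopes.

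**Proposition 2.** *Assume (3). There is a finite family of price trees, depending only on $K$ and $h$, whose root prices and optimal payoffs form an $h$-net at every $\mathbf d\in\mathcal P^\downarrow$. It can be listed in time $2^{2^{\mathrm{poly}(Km)}}$. When $K=1$, it can be listed in time $2^{O(m^2\log m)}$.*

**Proof.** Fix a tree with root price $\mathbf p$ and a plan. We find a member of the family that has a root price within $10h$ of $\mathbf p$ and a plan with no smaller payoff. This suffices because the family is finite.

*Step 1: few periods.* Unfold the tree. Let $t_0=0$, and let $t_n$ be the first time after $t_{n-1}$ at which $\|\mathbf p_t-\mathbf p_{t_{n-1}}\|_\infty=h$. If there is no such time, set $t_n=\zeta$. Let $\mathcal E$ be the event that at least $T$ such moves are completed.

Martingale increments are orthogonal, and each coordinate has variance at most 1. Thus $\Pr(\mathcal E)\,Th^2\le K$, and $T=Km^3$ gives $\Pr(\mathcal E)\le h$.

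Set $\tilde{\mathbf p}_T=2\cdot\mathbf 1$ on $\mathcal E$, and $\tilde{\mathbf p}_T=\mathbf p_\zeta$ elsewhere. For $n<T$, let $\tilde{\mathbf p}_n$ be the conditional expectation of $\tilde{\mathbf p}_T$ at time $t_n$. Then $\tilde{\mathbf p}_n\ge\mathbf p_{t_n}$ for all $n$, and $\tilde{\mathbf p}_0\le\mathbf p+2h\mathbf 1$.

Assign the releases at time 0 to period 0, and those in $(t_{n-1},t_n]$ to period $n$. Releases after $t_T$ occur only on $\mathcal E$. Assign them to period $T$, in which the whole path is revealed. A release moved from time $t$ to period $n$ satisfies

$$\mathbf p_t\le\tilde{\mathbf p}_n+2h\mathbf 1.\tag{5}$$

*Step 2: few prices.* Let $\mathcal G$ be the set of points of $[-h,2+h]^K$ whose coordinates are multiples of $h/(T+1)$. Round $\tilde{\mathbf p}_0$ up to a point $\mathbf q_0\in\mathcal G$. Round each coordinate of each later increment to an adjacent multiple, randomly and without bias. This gives a martingale $(\mathbf q_n)$ in $\mathcal G$ with $\|\mathbf q_n-\tilde{\mathbf p}_n\|_\infty\le h$. Define

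$$\omega(\mathbf q)=(1-4h)\mathbf q+7h\mathbf 1.$$

This affine map sends $[-h,2+h]^K$ into $Q$ and satisfies $\omega(\mathbf q)\ge\min\{\mathbf q+3h\mathbf 1,\mathbf 1\}$. By (4) and (5), charging period $n$ at the price $\omega(\mathbf q_n)$ raises no cost. The final demand is unchanged, and $\|\omega(\mathbf q_0)-\mathbf p\|_\infty\le10h$.

*Step 3: few transitions.* The distributions on $\mathcal G$ with mean $\mathbf q$ form a polytope $\Lambda(\mathbf q)$. Each extreme point has at most $K+1$ atoms and is determined by its support. Let the family consist of the trees of depth $T$ in which every node has a label $\mathbf q\in\mathcal G$ and the price $\omega(\mathbf q)$, and every transition law is an extreme point of the corresponding $\Lambda(\mathbf q)$. There are at most $(K+1)^{T+1}$ nodes, with at most $(|\mathcal G|+1)^{K+1}$ choices at each. This gives the stated size.

Let $H_n(\mathbf d,\mathbf q)$ be the best payoff from $\mathbf d$ on such trees of depth $T-n$ with root label $\mathbf q$. For every $\boldsymbol\Delta\ge\mathbf 0$ with $\mathbf d+\boldsymbol\Delta\in\mathcal P^\downarrow$,

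$$H_n(\mathbf d,\mathbf q)\ge-\boldsymbol\Delta'(\mathbf r-\mathbf A'\omega(\mathbf q))^++\sum_{\mathbf z\in\mathcal G}\lambda_{\mathbf z}H_{n+1}(\mathbf d+\boldsymbol\Delta,\mathbf z).$$

This holds for extreme $\lambda$ by definition, and for all $\lambda\in\Lambda(\mathbf q)$ by linearity. Apply it to the conditional law of $\mathbf q_{n+1}$ given the history. Backward induction shows that $H_0(\mathbf d,\mathbf q_0)$ is at least the payoff of the process in Step 2.

*One resource.* First raise the root price to a multiple of $h$, using the monotone transformation of §3. Then $(p_{t_n})$ is a simple random walk on $\{0,h,\dots,2\}$, absorbed at the ends. Its expected absorption time is at most $m^2$ from any state, so it survives any $2m^2$ further steps with probability at most $1/2$. Hence $T=2m^2\lceil\log_2m\rceil+1$ already gives $\Pr(\mathcal E)\le h$.

Now $\tilde p_n$ is a fixed function of the first $n$ steps of the walk. Use the prices $\omega(\tilde p_n)$, without rounding. The bounds on the costs and on the root price still hold.

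Replace each release by its conditional expectation given the walk. The release in period $n$ then depends only on the first $n$ steps, because the later steps depend on the history at $t_n$ only through $p_{t_n}$. Expected costs are unchanged. The final demand stays in $\mathcal P$ by convexity, and $E[B(\mathbf D)]$ does not decrease, by Jensen's inequality. The $2m+1$ random-walk trees, one for each starting point, therefore suffice. □

### 4.2 Bid-Price Control

An approximate potential could lose a fixed amount at every request, and the number of requests is unbounded. We avoid this by smoothing, which makes the error proportional to the amount sold.

Fix $\eta\in(0,1/2]$, take $h\le\eta^3/(80K)$, and let $\psi(\mathbf p)=\frac\eta2\|2\cdot\mathbf 1-\mathbf p\|_2^2$. When the request $(j,\Delta)$ arrives in state $(\mathbf d,\mathbf s)$, the control computes an $h$-net at $\bar{\mathbf d}=\mathbf d+\Delta\mathbf 1_j$. It sells an amount $\hat x\in X$ that minimizes

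$$\max_\tau\{L_\tau-(\mathbf s-x\mathbf A_j)'\mathbf p_\tau-\psi(\mathbf p_\tau)\}-(r_j+\eta\mathbf 1'\mathbf A_j)x.\tag{6}$$

In words, it sells as long as the fare covers the bid prices $\mathbf p_\tau-\eta\mathbf 1$, where $\tau$ is the current maximizer.

**Proposition 3.** *Assume (3), and let $\hat W=\max_\tau\{L_\tau-\mathbf 1'\mathbf p_\tau\}$ for an $h$-net at $\mathbf 0$. Then $\hat W\le W^*$, and the control (6) has loss at most $\hat W+5K\eta$ in every scenario.*

**Proof.** Proposition 1 and the definition of a net give $\hat W\le W^*\le\hat W+10Kh\le\hat W+\eta$.

Consider one request, and let

$$F(\mathbf p)=U(\bar{\mathbf d},\mathbf p)-(\mathbf s-\hat x\mathbf A_j)'\mathbf p-\psi(\mathbf p).$$

The sum of the last two terms has partial derivatives in $[-1,1]$. Thus every $\tau$ that attains the maximum in (6) at $\hat x$ satisfies $F(\mathbf p_\tau)\ge\sup F-\delta$, where $\delta=10Kh\le\eta^3/8$.

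Take $0<\iota\le\delta$ and $\tilde{\mathbf p}$ with $F(\tilde{\mathbf p})\ge\sup F-\iota$. At the midpoint of $\mathbf p_\tau$ and $\tilde{\mathbf p}$, strong concavity gives $F\ge\sup F-\delta+\eta\|\mathbf p_\tau-\tilde{\mathbf p}\|_2^2/8$. Hence $\|\mathbf p_\tau-\tilde{\mathbf p}\|_2\le\eta$. Moreover, the function $g$ of Lemma 1 satisfies

$$g(x)\ge g(\hat x)-\iota+(x-\hat x)(\mathbf A_j'\tilde{\mathbf p}-r_j),\qquad x\in X.$$

If $x>\hat x$, the right derivative of (6) at $\hat x$ is nonnegative. Some maximizer $\tau$ then has $\mathbf A_j'\mathbf p_\tau\ge r_j+\eta\mathbf 1'\mathbf A_j$, so $\mathbf A_j'\tilde{\mathbf p}\ge r_j$. If $x<\hat x$, the left derivative is nonpositive, and similarly $\mathbf A_j'\tilde{\mathbf p}-r_j\le2\eta\mathbf 1'\mathbf A_j$. Letting $\iota\to0$ and applying Lemma 1, we obtain

$$g(\hat x)\le\Psi(\mathbf d,\mathbf s)+2\eta\,\mathbf 1'\mathbf A_j\hat x.$$

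Over a scenario, the last terms sum to at most $2K\eta$, by the capacity constraints. The initial potential is at most $W^*$. The final potential is at least $B(\mathbf d)-\psi(\mathbf 0)=B(\mathbf d)-2K\eta$. The loss is therefore at most $W^*+4K\eta\le\hat W+5K\eta$. □

### 4.3 Minimax Regret and Maximin Revenue

We can now treat arbitrary fares, capacities and consumptions.

**Theorem 1.** *For every instance of §2 and every rational $\varepsilon\in(0,1)$, one can compute:*

*(a) a number $\hat\rho\le\rho^*$ and a deterministic policy whose maximum regret is at most $\hat\rho+\varepsilon\bar V$;*

*(b) a number $\hat\varphi\ge(1-\varepsilon)\varphi^*$ and a deterministic policy that earns at least $\hat\varphi$ in every scenario.*

*The initial computation and each booking decision take time $2^{2^{\mathrm{poly}(K/\varepsilon)}}$ times a fixed polynomial in the encoding length of the instance, the current state and the request. When $K=1$, the first factor is $2^{\mathrm{poly}(1/\varepsilon)}$.*

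**Proof.** Rescale the resources so that $\mathbf c=\mathbf 1$, and fix a revenue target $Y>0$. Form a virtual network by setting $a_{kj}$ to zero whenever $r_j>a_{kj}Y/\varepsilon$. Keep $\mathcal P$ and the benchmark $B$. This relaxation does not increase $W^*$, and it satisfies (3) when money is counted in units of $Y/\varepsilon$.

Apply Propositions 2 and 3 with $\eta=\varepsilon^2/(5K)$. In the original units, we obtain a number $\hat W\le W^*$ and a virtual policy with loss at most $\hat W+\varepsilon Y$.

The actual policy makes a fraction $1/(1+\varepsilon)$ of each virtual sale. It stops at the point where the virtual revenue reaches $Y$, if necessary in the middle of a request. Up to that point, the deleted coefficients account for at most $\varepsilon$ units of each resource, so the actual sales are feasible. The actual revenue is at least

$$\min\{B(\mathbf d)-\hat W-\varepsilon Y,\ Y\}-\varepsilon Y.\tag{7}$$

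(a) The case $\bar V=0$ is trivial. Otherwise take $Y=\bar V$ and $\hat\rho=\hat W^+\le\rho^*$. By (7), the regret is at most $\hat\rho+2\varepsilon\bar V$.

(b) With $B=0$, (7) is a computable guarantee. It is at least $(1-4\varepsilon)\varphi^*$ when $\varphi^*\le Y\le2\varphi^*$. Let $Y_0=\min_{\mathcal P}\mathbf r'\mathbf d$ and $M=1+\max_{\mathcal P}\mathbf 1'\mathbf A\mathbf d$. Accepting a fraction $1/M$ of every request is feasible, so $Y_0/M\le\varphi^*\le Y_0$. If $Y_0=0$ there is nothing to prove. Otherwise try $Y=2^{-i}Y_0$ for $0\le i\le\lceil\log_2M\rceil$, and keep the best guarantee.

Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. □

## 5. Interval and Budget Uncertainty

Call $\mathcal P$ *upward closed* if, for some $\mathbf u$, it lies in $[\mathbf 0,\mathbf u]$ and contains $[\mathbf d,\mathbf u]$ for each $\mathbf d\in\mathcal P$. Interval uncertainty is an example.

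For the maximin criterion, the budget set of Bertsimas and Sim (2004) also reduces to this case. That set requires $|d_j-\mu_j|\le\sigma_j\le\mu_j$ and $\sum_j|d_j-\mu_j|/\sigma_j\le\Gamma$. Its part below $\boldsymbol\mu$ is upward closed. This part has the same maximin revenue, because the seller may disregard all requests beyond $\boldsymbol\mu$.

For $\mathbf d\in\mathcal P^\downarrow$ and a set $S$ of products, define

$$G_{\mathbf d}(S)=\max\Big\{B(\mathbf D)-\sum_{j\notin S}r_j(D_j-d_j):\ \mathbf D\in\mathcal P,\ \mathbf D\ge\mathbf d\Big\}.$$

This is the value of an LP, and it is nondecreasing in $S$.

**Lemma 3.** *Let $\mathcal P$ be upward closed and $B$ nondecreasing. Let $S$ be the set of products that are free somewhere along the price path. On an unfolded tree, every plan from $\mathbf d$ has payoff at most $E[G_{\mathbf d}(S)]$. On a finite tree, some plan has payoff at least $E[G_{\mathbf d}(S)]$.*

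**Proof.** By Lemma 2, we may assume that each product $j\notin S$ is released only at the final corner of $Q$. It is not free there, so all its resources have price zero and its unit cost is $r_j$. This proves the first claim.

For the second, release $u_j-d_j$ units of product $j$ at the first node where it is free. The LP defining $G_{\mathbf d}(S)$ has an optimal solution with $D_j=u_j$ for $j\in S$. At the leaf, release the rest of that solution, at unit costs of at most $r_j$. □

**Theorem 2.** *Suppose that $K$ is fixed, $\mathbf A$ is a 0–1 matrix, and $\mathcal P$ is upward closed. Then the computations in Theorem 1 can be done in time polynomial in $1/\varepsilon$ and the encoding length. The degree depends on $K$.*

**Proof.** It suffices to compute an $h$-net for the virtual network in polynomial time. Take the grid $\mathcal G$ of Proposition 2 with $T=N$, and let $S(\mathbf q)$ be the set of products that are free at $\omega(\mathbf q)$. Define

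$$H_N(S,\mathbf q)=G_{\mathbf d}(S\cup S(\mathbf q)),\qquad H_n(S,\mathbf q)=\max_{\lambda\in\Lambda(\mathbf q)}\sum_{\mathbf z}\lambda_{\mathbf z}H_{n+1}(S\cup S(\mathbf q),\mathbf z).$$

By the second claim of Lemma 3, $H_0(\emptyset,\mathbf q)\le U(\mathbf d,\omega(\mathbf q))$.

Now take any unfolded tree. Observe it at time 0 and at the at most $N$ later times at which some product first becomes free, padding with $\zeta$. Round this martingale as in Step 2 of Proposition 2. By (4), every product that was free somewhere on the path remains so. By the first claim of Lemma 3 and backward induction, every payoff is at most $H_0(\emptyset,\mathbf q_0)$. The pairs $(\omega(\mathbf q),H_0(\emptyset,\mathbf q))$ therefore form an $h$-net.

The virtual network has at most $2^K$ distinct columns. Among the products with a given column, each reachable set $S$ contains exactly those with fares up to some threshold. Thus at most $(N+1)^{2^K}$ sets occur. Since $|\mathcal G|=O(Nm)^K$, the recursion takes polynomial time. □

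On a single leg the optimal value is explicit.

**Corollary 1.** *Suppose that $K=1$, all consumptions equal 1, $r_1>\dots>r_N$, and $\mathcal P$ is upward closed. Let $G_k=G_{\mathbf 0}(\{k,\dots,N\})$ and $G_{N+1}=G_{\mathbf 0}(\emptyset)$. Then, for either criterion,*

$$W^*=\max_{p\in\{0,r_1,\dots,r_N\}}\Big\{G_{N+1}+\sum_{k=1}^N(G_k-G_{k+1})\min\{1,p/r_k\}-pc\Big\}.$$

**Proof.** We have $E[G_{\mathbf 0}(S)]=G_{N+1}+\sum_k(G_k-G_{k+1})\Pr(\max_tp_t\ge r_k)$. By Doob's inequality, the probability is at most $\min\{1,p/r_k\}$ when the root price is $p$. Equality holds for all $k$ in the tree that always moves either to the next higher fare or to zero. Apply Lemma 3 and Proposition 1 with $R=r_1$. The resulting function of $p$ is piecewise linear, with breakpoints at the fares. □

For intervals, this recovers the optimal regret of Lan et al. (2008) and of §4.2.1 in Perakis and Roels. For the maximin criterion with an integer budget, $-G_k$ is $\sum_{j<k}r_j\mu_j$ minus the sum of the $\min\{\Gamma,k-1\}$ largest terms $r_j\sigma_j$ with $j<k$. Perakis and Roels (§5.2) obtained an LP in this case only for partitioned limits. The corollary gives the single-leg optimum over all policies.

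## 6. Complexity

We now show that the exponentials in Theorem 1 are needed. We use ETH (Impagliazzo and Paturi 2001), which rules out solving 3SAT with $v$ variables in time $2^{o(v)}$. The idea is to build a polytope in which the adversary's best strategy is to toss fair coins and record the outcomes in the demand.

### 6.1 Recording Instances

Fix integers $T,L\ge1$, and let $\theta=8T^2$ and $\beta=1/(4\theta L)$. Every product uses one unit of one leg. Leg 1 has capacity $4T$ and carries the following products:

- *Base* products have fare $\theta$. Their total demand is a constant $H\ge4T$.
- For $1\le k\le T$ and $e=\pm1$, an *outward* product has fare $\theta+e$ and demand $o_k^e$.
- For $1\le k<T$ and $e=\pm1$, one or more *return* products have fare $\theta$ and total demand $b_k^e$.
- A *top* product has fare $2\theta$ and demand $2T-\frac12(\sum_{k=1}^To_k+\sum_{k=1}^{T-1}b_k)+\xi_1$.

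Here $o_k=o_k^{+1}+o_k^{-1}$ and $b_k=b_k^{+1}+b_k^{-1}$. With the convention $b_0=1$, the polytope requires

$$b_k^e\le o_k^e,\qquad o_k\le b_{k-1}.\tag{8}$$

In particular, all $o_k$ and $b_k$ are at most 1.

Leg 2, when present, has capacity 2. It carries a product with fare $\theta$ and demand 2, and a product with fare $2\theta$ and demand $1+\xi_2$. With one leg we put $\xi_2=0$. The constraints on $\boldsymbol\xi=(\xi_1,\xi_2)$ are specified later. They always allow $\boldsymbol\xi=\mathbf 0$ and imply $\theta\|\boldsymbol\xi\|_1\le\beta$.

Take $R=2\theta$, and write the two prices as $\theta+\pi$ and $\theta+\bar\pi$. The *value* of a tree and a plan from $\mathbf 0$ is the payoff minus $\mathbf c'\mathbf p_0$. By Proposition 1, $\rho^*$ is the supremum of these values. Let $C$ be the cost of the base releases. Let $M$ be the sum of $\Delta\,|r_j-\theta-\pi|$ over all releases $(j,\Delta)$ of outward and return products, with $\pi$ taken at the time of release.

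**Lemma 4.** *In a recording instance, $V$ is affine on $\mathcal P$, and every value is at most*

$$-2T\pi_0+E\Big[\tfrac12\sum_ko_k-\tfrac12M-C+\pi_\zeta\xi_1+\bar\pi_\zeta\xi_2\Big].\tag{9}$$

*Equality holds with one leg. It holds with two legs if $\bar\pi_0=0$ and the low fare of leg 2 is released at the root.*

**Proof.** On each leg, the demand at fares above $\theta$ fits within capacity, and the demand at fare $\theta$ can fill the leg. If $d_{\rm top}$ is the top demand, leg 1 therefore has hindsight revenue $4T\theta+\sum_ko_k^{+1}+\theta d_{\rm top}$. Leg 2 has hindsight revenue $3\theta+\theta\xi_2$.

The top product has expected cost $E[(\theta-\pi_\zeta)d_{\rm top}]$, by the martingale property. Leg 1 thus contributes $-4T\pi_0+E[\sum_ko_k^{+1}+\pi_\zeta d_{\rm top}-C]$, less the expected cost of the outward and return releases.

Substitute the formula for $d_{\rm top}$ and use the martingale property again. Each outward or return unit with fare $\theta+\ell$ is then charged

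$$(\ell-\pi)^++\pi/2=|\ell-\pi|/2+\ell/2.$$

The terms $\ell/2$ sum to $\frac12\sum_k(o_k^{+1}-o_k^{-1})$. This gives (9) without its last term.

Leg 2 contributes $E[\bar\pi_\zeta\xi_2]-\bar\pi_0$, less the expected cost of its low fare. That cost is at least $\max\{0,-2\bar\pi_0\}$, and it is zero in the stated case of equality. □

**The Honest Tree.** Start at $\pi=\bar\pi=0$, and release the base demand and the low fare of leg 2. In round $n$, move $\pi$ to a fair random sign $e_n$ and release $o_n^{e_n}=1$. With probability $1/\theta$, move $\pi$ to $e_n\theta$ and end with $\boldsymbol\xi=\mathbf 0$. Otherwise move back to 0 and, if $n<T$, release $b_n^{e_n}=1$.

After $T$ returns, make one final symmetric move and choose $\boldsymbol\xi$. The products with fare $2\theta$ are released at the leaves. Call $\pi\xi_1+\bar\pi\xi_2$ the *gain* of the final move. Since $M=C=0$, the value is

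$$\rho_0+(1-1/\theta)^T\cdot(\text{average gain over }\mathbf e\in\{\pm1\}^T),\qquad\rho_0=\tfrac\theta2\big(1-(1-1/\theta)^T\big).\tag{10}$$

Note that $(1-1/\theta)^T\ge1-1/(8T)$.

**Other Trees.** A *record* consists of signs $e_1,\dots,e_T$ and vectors $\mathbf d^0,\dots,\mathbf d^{T-1}\in\mathcal P^\downarrow$. A random record is *fair* if, for each $0\le n<T$, the signs $e_{n+1},\dots,e_T$ are jointly uniform and independent of $(e_1,\dots,e_n,\mathbf d^0,\dots,\mathbf d^n)$.

Let $Z_0$ be $H$ minus the total base demand in $\mathbf d^0$, and let $b_k(n)$ be the value of $b_k$ in $\mathbf d^n$. For $\mathbf D\in\mathcal P$ with $\mathbf D\ge\mathbf d^n$ for all $n$, define the *discrepancy*

$$Z=Z_0+\sum_{n=1}^T(1-o_n^{e_n})+\sum_{n=1}^{T-1}\big(b_n-b_n(n)\big),$$

where $o_n^e$ and $b_n$ refer to $\mathbf D$. Every term is nonnegative.

**Lemma 5.** *Let $F$ be a nonnegative function of the record. Suppose that $\theta\|\boldsymbol\xi\|_1\le\beta(F+LZ)$ for all records and all such $\mathbf D$, and that $E[F]\le\kappa$ for every fair random record. Then*

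$$\rho^*\le\rho_0+\beta\big(\kappa+1/(8T)\big).$$

**Proof.** Unfold any tree and plan, and apply Lemma 2. Call the releases at time $\zeta$ *late*. Let

$$J=\tfrac12\sum_ko_k-\tfrac12M-C+\theta\|\boldsymbol\xi\|_1.$$

By (9), the value is at most $-2T\pi_0+E[J]$.

*Step 1: the root.* Let $\mathcal B$ be the event that $|\pi|\ge1$ at some time before $\pi$ first equals 0. Optional stopping gives $\Pr(\mathcal B)\le|\pi_0|$. If $\pi_0<0$, then $\pi$ reaches $-\theta$ before 0 with probability $|\pi_0|/\theta$, and in that case $C=H\theta$. Since $J\le T-C$,

$$-2T\pi_0+E[J;\mathcal B]\le-2T\pi_0+T|\pi_0|-4T(-\pi_0)^+\le0.$$

It suffices to prove the claimed bound for the expectation of $J$ conditional on the complement of $\mathcal B$. We may thus start at $\pi=0$, with no base, outward or return product released earlier.

*Step 2: the record.* The path of $\pi$ consists of rounds. In round $n$, it runs from 0 to a sign $e_n$, and then either back to 0 or on to $e_n\theta$. Let $\nu$ be the last round. The signs are fair, and each round is the last with conditional probability $1/\theta$.

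Within either half of a round, base, outward and return products are released only when $\pi$ is at the level where that half began. At each such time, the conditional law of the exit point is the same as at the beginning. A bounded function of these releases changes only at these finitely many times. Summing its jumps shows that it is uncorrelated with the exit point. Hence the exit point is independent of the earlier signs and of all amounts of these products released up to the exit.

For $n<\nu$, let $\mathbf d^n$ be the demand for these products released before $e_{n+1}$ is reached. For $n\ge\nu$, set $\mathbf d^n=\mathbf 0$ and let $e_{n+1}$ be a fresh fair sign. This record is fair.

*Step 3: early releases.* Let $o_k^e(n)$ be the outward demand released in the first $n$ rounds, excluding late releases. Let $b_k^e(n)$ refer to $\mathbf d^n$, with $b_0(n)=1$. For $n\le\min\{\nu,T\}$, put

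$$\alpha_n=\sum_{k,e}\big(b_k^e(n-1)-o_k^e(n-1)\big)^++\sum_k\big(o_k(n)-b_{k-1}(n-1)\big)^+,\qquad\lambda_n=1-o_n(n).$$

Set both to zero for other $n$, and let $\alpha$ and $\lambda$ be their sums over $n$. For $k>n$ we have $o_k(n)\le o_{k-1}(n-1)+\alpha_n$. Since $o_k(0)=0$, it follows that

$$o_k(n)\le\alpha_1+\dots+\alpha_n\qquad\text{for }k>n,\ n\le\min\{\nu,T\}.\tag{11}$$

Let $A$ be the total late release of outward and return products. On $\{\nu=n\}$, constraints (8) force $A$ to cover the second sum in $\alpha_n$, together with the terms of the first sum that have $e=-e_n$. By Step 2, $E[A]\ge E[\alpha]/(2\theta)$.

Each late unit adds at least $\theta-1$ to $M$. Therefore

$$\sum_ko_k-M\le\sum_ko_k(\nu)-(\theta-2)A.$$

On $\{\nu=n\le T\}$, (11) gives $\sum_ko_k(\nu)\le n-\lambda_n+T(\alpha_1+\dots+\alpha_n)$. On $\{\nu>T\}$, the sum is at most $T$. Using Step 2 and $E[\min\{\nu,T\}]=2\rho_0$, we obtain

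$$E\Big[\sum_ko_k-M\Big]\le2\rho_0-\frac{E[\lambda]}\theta+\Big(\frac{T^2}\theta-\frac{\theta-2}{2\theta}\Big)E[\alpha]\le2\rho_0-\frac{E[\lambda]}\theta-\frac{E[\alpha]}4.$$

If $\nu=1$ and $e_1=-1$, then $C=\theta Z_0$. Hence $E[C]\ge E[Z_0]/2$. Altogether,

$$E[J]\le\rho_0+E\Big[\theta\|\boldsymbol\xi\|_1-\Big(\frac\lambda{2\theta}+\frac\alpha8+\frac{Z_0}2\Big)\Big].\tag{12}$$

*Step 4: the discrepancy.* Suppose that $\nu\ge T$. By (11),

$$1-o_n^{e_n}\le\lambda_n+o_n^{-e_n}(n-1)\le\lambda_n+\alpha.$$

By the definition of $\alpha_{n+1}$, we also have $b_n-b_n(n)\le1-b_n(n)\le\lambda_{n+1}+\alpha_{n+1}$. Thus $Z\le2\lambda+2T\alpha+Z_0$.

The inner parenthesis in (12) is then at least $Z/(4\theta)=\beta LZ$. So the integrand in (12) is at most $\beta F$ when $\nu\ge T$. It is at most $\beta$ when $\nu<T$, an event of probability at most $T/\theta=1/(8T)$. □

### 6.2 Two Legs

In its final move, the adversary can send the two prices in the same direction or in opposite directions. We let this choice select a literal in a random clause.

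**Theorem 3.** *With two legs, it is NP-hard to approximate $\rho^*$ within $\varepsilon\bar V$ for some $\varepsilon=\Theta(1/\log^5I)$, where $I$ is the input size. This holds even when every product uses one unit of one leg. Under ETH, for every $\gamma<1/5$, no algorithm approximates $\rho^*$ within $\varepsilon\bar V$ for all $\varepsilon$ in time $2^{2^{(1/\varepsilon)^\gamma}}\mathrm{poly}(I)$.*

**Proof.** Take a formula with two literals per clause, and let $\kappa$ be the largest fraction of clauses that one assignment satisfies. Approximating $\kappa$ within some additive constant is NP-hard (Håstad 2001). By padding with tautologies, which loses at most half of that constant, we may assume that there are $2^T$ clauses. Index them by $\mathbf w\in\{\pm1\}^T$, and call their literals $l_1(\mathbf w)$ and $l_2(\mathbf w)$.

Build the two-leg recording instance with $L=1$. Each literal $l$ has a base product with demand $4Ty_l$, subject to $y_l+y_{\neg l}=1$. For $i=1,2$, define

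$$f_i=\min\Big\{1,\ \min_{\mathbf w}\Big[y_{l_i(\mathbf w)}+\sum_{n=1}^T(1-o_n^{w_n})\Big]\Big\}.$$

Impose $\theta|\xi_1+\xi_2|\le\beta f_1$ and $\theta|\xi_1-\xi_2|\le\beta f_2$. These amount to $O(2^T)$ linear inequalities in the demand, and they imply $\theta\|\boldsymbol\xi\|_1\le\beta\max\{f_1,f_2\}$.

In the honest tree, let $\mathbf y$ be an optimal assignment. After $T$ returns, $f_i=y_{l_i(\mathbf e)}$. If $f_1=1$, move to $(\pi,\bar\pi)=\pm(\theta,\theta)$ and take $\boldsymbol\xi=\pm\frac\beta{2\theta}(1,1)$. If only $f_2=1$, move to $\pm(\theta,-\theta)$ and take $\boldsymbol\xi=\pm\frac\beta{2\theta}(1,-1)$. Otherwise take $\boldsymbol\xi=\mathbf 0$. The gain is $\beta$ exactly when clause $\mathbf e$ is satisfied. By (10), $\rho^*\ge\rho_0+\beta(\kappa-1/(8T))$.

For the converse, let $4T\mathbf y^0$ be the base demand in $\mathbf d^0$, and let $F=\max_iy^0_{l_i(\mathbf e)}$. Taking $\mathbf w=\mathbf e$ shows that $f_i\le F+Z$. In a fair record, $\mathbf e$ is uniform and independent of $\mathbf y^0$. The average of $F$ over $\mathbf e$ is convex and nondecreasing in $\mathbf y^0$. Subject to $y^0_l+y^0_{\neg l}\le1$, it is therefore largest at a truth assignment. Hence $E[F]\le\kappa$, and Lemma 5 gives

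$$|\rho^*-\rho_0-\beta\kappa|\le\beta/(8T).$$

Here $\beta=1/(32T^2)$, $\bar V\le96T^3$ and $T=\Theta(\log I)$. For large formulas, accuracy $\varepsilon=aT^{-5}$ with a small enough constant $a$ thus determines $\kappa$ within the required constant. If $\gamma<1/5$, then $(1/\varepsilon)^\gamma=o(\log I)$. The stated running time would then be $2^{I^{o(1)}}$, contradicting ETH. □

### 6.3 Single Leg

On one leg there is no choice of direction. Instead, the adversary sends messages through the return products, and the polytope checks them.

**Theorem 4.** *Consider one leg with unit consumptions and four distinct fares, where the description of $\mathcal P$ may use auxiliary variables. Unless P = NP, no algorithm approximates $\rho^*$ within $\varepsilon\bar V$ in time polynomial in the input size $I$ and $1/\varepsilon$. Under ETH, there is a $\gamma>0$ for which no algorithm does so in time $2^{(1/\varepsilon)^\gamma}\mathrm{poly}(I)$.*

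**Proof.** Take a formula with $v$ variables, at most three literals per clause, and at most three occurrences per variable. Satisfiability of such formulas is NP-complete (Tovey 1984). Let $\ell=\lceil\log_2(12v)\rceil$. The number of satisfying assignments is zero if and only if it is divisible by each of the first $v+1$ primes $q\ge2^\ell$. These primes are polynomially bounded. We test divisibility by one of them.

*The protocol.* Over the field $\mathbb F_q$, represent the literals by $z_i$ and $1-z_i$, and let

$$\chi(\mathbf z)=\prod_{\rm clauses}\Big(1-\prod_{\text{literals }l}(1-l)\Big).$$

This polynomial has degree at most 3 in each variable. Let $T=v\ell+1$ and $k_i=(i-1)\ell+1$. Read the signs $e_{k_i+1},\dots,e_{k_i+\ell}$ as the binary digits of a number $z_i\in\{0,\dots,2^\ell-1\}$. Let $g_i^*(z)$ be the sum of $\chi(z_1,\dots,z_{i-1},z,\cdot)$ over all Boolean values of the remaining variables.

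The sum-check test accepts polynomials $g_1,\dots,g_v$ of degree at most 3 if

$$g_1(0)+g_1(1)=0,\qquad g_{i+1}(0)+g_{i+1}(1)=g_i(z_i)\ \ (i<v),\qquad g_v(z_v)=\chi(\mathbf z).$$

If $q$ divides the number of satisfying assignments, the test accepts $g_1^*,\dots,g_v^*$. Otherwise every accepted sequence has $g_1\ne g_1^*$. Its last incorrect polynomial is then *lucky*, meaning that $g_i\ne g_i^*$ but $g_i(z_i)=g_i^*(z_i)$.

*The polytope.* Use one base product with demand $4T$. For each $i$ and each sign, let there be $q^4$ return products of index $k_i$, labeled by the polynomials of degree at most 3.

Consider a procedure that runs the test by guessing each $g_i$ once, and guessing each sign afresh whenever it is needed. It evaluates $\chi$ one clause at a time. It stores a step counter and a constant number of field elements. Its configurations therefore form an acyclic graph of polynomial size, in which the paths from the source to the sink are the accepting runs. Before guessing $g_i$, it stores only the required value of $g_i(0)+g_i(1)$. Thus at most one arc guesses a given polynomial $g$ at stage $i$.

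Give that arc a capacity equal to the total demand of the return products with index $k_i$ and label $g$. Give each arc that guesses $e_n=e$ the capacity $o_n^e$. All other arcs have capacity 1, including a single arc out of the source. Let $L$ be the number of arcs and $f\le1$ the maximum flow. Impose $\theta|\xi_1|\le\beta f$. With the arc flows as auxiliary variables, this is a system of linear inequalities.

*The gap.* Suppose that $q$ divides the count. In the honest tree, give return $k_i$ the label $g_i^*$, which depends only on signs already drawn. After $T$ returns, $f=1$. The final move $\pi=\pm\theta$ with $\xi_1=\pm\beta/\theta$ gains $\beta$. By (10), $\rho^*\ge\rho_0+7\beta/8$.

Suppose that $q$ does not divide the count, and fix a record. Let $F$ be the sum over $i$ of the demand in $\mathbf d^{k_i}$ for return products with index $k_i$ and a lucky label. Every accepting path guesses a wrong sign or a lucky polynomial, so the arcs making such guesses separate the source from the sink.

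A wrong-sign arc has capacity $o_n^{-e_n}\le1-o_n^{e_n}\le Z$. The capacity of a lucky arc exceeds its contribution to $F$ by at most $Z$. Hence $f\le F+LZ$.

In a fair record, $z_i$ is uniform and independent of $(\mathbf d^{k_i},g_i^*)$. Distinct polynomials of degree at most 3 agree on at most three points, and $b_{k_i}\le1$. Thus $E[F]\le3v/2^\ell\le1/4$. Lemma 5 gives $\rho^*\le\rho_0+3\beta/8$.

The ratio $\bar V/\beta$ is polynomial in $v$. Satisfiability can therefore be decided with $v+1$ approximations of $\rho^*$, each with $1/\varepsilon$ polynomial in $v$. Both claims follow. □

**Corollary 2.** *The lower bounds of Theorems 3 and 4 also hold for approximating $\varphi^*$ within a factor $1-\varepsilon$, if the instances may have one additional product that consumes no capacity.*

**Proof.** Add such a product with fare 1 and demand $2\bar V-V(\mathbf d)$, where $V$ and $\bar V$ refer to the original instance. By Lemma 4, the new uncertainty set is a polytope. The seller can accept all of the new demand and follow a minimax regret policy on the rest. The adversary can send the new demand last, when it reveals nothing of use. Hence $\varphi^*=2\bar V-\rho^*$, and an approximation of $\varphi^*$ within a factor $1-\varepsilon$ gives $\rho^*$ within $2\varepsilon\bar V$. □

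## 7. Conclusions

With divisible and observable requests and a fixed number of resources, the best robust booking policy can be approximated to any fixed accuracy in polynomial time, for every polyhedral uncertainty set. The resulting control uses bid prices that respond to the demand observed. Under ETH, the cost of accuracy is exponential in a power of $1/\varepsilon$ on one leg and doubly exponential on two. For interval uncertainty with 0–1 consumptions, it is polynomial.

These results have limits. The error bound for the regret is additive, and the lower bounds concern the optimal value rather than an uncertified policy. The general scheme is also far too slow for an airline network. Proposition 1, however, holds at any size. Each price tree gives an LP whose value bounds the performance of every policy, and so provides a benchmark for the heuristics used in practice.

## References

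Akan, M. and Ata, B. (2009). Bid-price controls for network revenue management: Martingale characterization of optimal bid prices. *Math. Oper. Res.*, 34(4):912–936.

Ball, M. O. and Queyranne, M. (2009). Toward robust revenue management: Competitive analysis of online booking. *Oper. Res.*, 57(4):950–963.

Balseiro, S., Kroer, C., and Kumar, R. (2023). Single-leg revenue management with advice. arXiv:2202.10939.

Bertsimas, D. and Sim, M. (2004). The price of robustness. *Oper. Res.*, 52(1):35–53.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39(1):42–47.

Golrezaei, N., Jaillet, P., and Zhou, Z. (2023). Online resource allocation with convex-set machine-learned advice. arXiv:2306.12282, revised 2026.

Håstad, J. (2001). Some optimal inapproximability results. *J. ACM*, 48(4):798–859.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *J. Comput. System Sci.*, 62(2):367–375.

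Kesselheim, T., Molinaro, M., Patton, K., and Singla, S. (2026). Online algorithms via minimax and posterior matching. arXiv:2608.01616.

Lan, Y., Gao, H., Ball, M. O., and Karaesmen, I. (2008). Revenue management with limited demand information. *Management Sci.*, 54(9):1594–1609.

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *J. ACM*, 39(4):859–868.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.*, 103(1):127–152.

Papadimitriou, C. H. (1985). Games against nature. *J. Comput. System Sci.*, 31(2):288–301.

Perakis, G. and Roels, G. (2010). Robust controls for network revenue management. *Manufacturing & Service Oper. Management*, 12(1):56–76.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and randomize: From value to algorithms. In *Advances in Neural Information Processing Systems 25*.

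Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8(1):85–89.

Wang, Z., Li, H., Chen, N., and Song, J. (2026). Reinforcement learning for online resource allocation against an adaptive adversary. arXiv:2611.39876.
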